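# Exact tradeoffs in adversarially robust classification beyond ℓ₂

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two spherical Gaussian classes and an $\ell_2$ adversary, Dobriban, Hassani, Hong and Robey found the optimal robust classifier and the whole Pareto frontier between standard and robust risk. For other norms and covariances, the two endpoints of the frontier are known. We determine the *whole frontier*, over all classifiers and for arbitrary means and class imbalance, for $\ell_\infty$, $\ell_1$, spectral and nuclear norm adversaries. The result holds whenever the least favorable shift of the mean is a 1-Lipschitz function of the radius, which also allows many correlated models. Each Pareto-optimal classifier is the sign of the isotonic regression of an explicit sum of four exponentials. The proof replaces Gaussian isoperimetry by a symmetrization built from isotonic regression. For *every* norm and covariance, we also prove uniqueness of the optimal classifiers and decide exactly when linear classifiers attain the whole frontier.

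## 1 Introduction

An accurate classifier can fail under small perturbations chosen by an adversary, and protecting it often costs accuracy on clean data [5, 6]. To measure this cost, fix a norm $\|\cdot\|$ and define the robust risk at radius $t$ by
$$R_t(\hat y)=\Pr\{\exists\,\delta:\ \|\delta\|\le t,\ \hat y(x+\delta)\ne y\}.$$
Thus $R_0$ is the standard risk. Given a budget $\varepsilon$, a classifier is *Pareto-optimal* if neither $R_0$ nor $R_\varepsilon$ can be lowered without raising the other. The risk pairs of these classifiers form the *frontier*.

Dobriban, Hassani, Hong and Robey [1, Theorem 4.1 and Lemma 4.2] solved this problem for the classes $\mathcal N(\pm\mu,I_p)$ and the $\ell_2$ norm. They used Gaussian isoperimetry to show that thresholding $\mu^\top x$ attains the whole frontier. The minimizer of $R_\varepsilon$ alone is now known for general norms and covariances, and it is again linear [2, 3, 4]. What lies between the endpoints? Do linear classifiers still suffice?

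The $\ell_\infty$ norm shows the difficulty. Suppose $\mu$ has positive coordinates. Against a classifier that increases in every coordinate, the best attack is the fixed shift $-y\varepsilon(1,\dots,1)$. This suggests fixing that attack and deciding pointwise. However, the shift reverses the sign of each feature with $\mu_j<\varepsilon$. The pointwise rule may then decrease in that feature, and the adversary would attack it differently. Such *non-robust features* drive the best-known example of a tradeoff [5]. We show that the exact correction to the pointwise rule is an isotonic regression.

**Contributions.**

1. We find *all Pareto-optimal classifiers and the exact frontier* under one condition on the mean, covariance and norm (Theorem 4.1). With spherical covariance it holds for every mean and for the $\ell_\infty$, $\ell_1$, $\ell_2$, spectral and nuclear norms. The two-class theorem of [1] is the $\ell_2$ case.
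2. We introduce an *isotonic symmetrization* that does not increase robust errors. It needs no reflection symmetry of the perturbation set.
3. We give *elementary formulas* for the whole frontier when the non-robust features share one strength, and for an interval of tradeoff weights in general (Corollary 4.7).
4. For *every norm and covariance*, we prove that each weighted combination of the two risks has a unique minimizer. Linear classifiers attain the whole frontier exactly when the two endpoint classifiers have the same direction (Theorems 5.1 and 5.2).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 derives the frontier. Section 5 treats arbitrary norms.

## 2 Related work

**Optimal robust classifiers for Gaussians.** The closest work is [1]. Bhagoji, Cullina and Mittal [2] and Dan, Wei and Ravikumar [3] minimize the robust risk for balanced classes with general covariance and norm. Mousavi Hosseini, Abouei and Rohban [4] allow imbalance, compute the standard risk of the robust optimum, and determine when the two endpoints coincide for balanced classes under $\ell_\infty$ attacks. The results in [2, 3, 4] concern the endpoints. We know of no earlier determination of the frontier over all classifiers when the endpoints have different directions.

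**Tradeoffs for linear models.** Precise tradeoffs have been computed for linear regression [7], for adversarially trained linear classifiers [8], and for linear classifiers under Wasserstein attacks [9]. Theorem 5.2 shows that in our setting the restriction to linear classifiers loses part of the frontier unless the endpoint directions agree.

**Variational analyses.** Bungert, García Trillos and Murray [10] developed the submodularity, coarea formula and choice of representatives that we use for existence. First-order conditions on decision boundaries appear in [11], and Frank [12] studies uniqueness for the robust risk alone. Morris, Murray and Stinson [13] bound the distance between robust and Bayes classifiers in terms of the radius.

**Symmetrization and regularization paths.** Our symmetrization acts line by line, like Ehrhard's [14], but uses a projection in place of a rearrangement. The link between isotonic regression and optimal upper sets is classical [15]. Lemma 4.5 is a variant of the orthogonal decompositions of regularization paths in [16, 17], where diagonal dominance also appears as a sufficient condition.

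## 3 Notations and preliminaries

The data follow
$$x\mid y\sim\mathcal N(y\mu,\Sigma),\qquad \Pr(y=\pm1)=\pi_\pm\in(0,1),$$
with $\Sigma$ positive definite. We write $\Pr_\pm$ for the class-conditional laws and $q=\ln(\pi_-/\pi_+)$. The adversary's norm has closed balls $B_t$ and dual norm $\|\cdot\|_*$, while $|\cdot|$ is the Euclidean norm. As in [1], we assume $0<\varepsilon<\|\mu\|$.

We identify a classifier with the Borel set $S=\{\hat y=+1\}$. Then
$$R_t(S)=\pi_+\Pr\nolimits_+(S^c+B_t)+\pi_-\Pr\nolimits_-(S+B_t).$$
For $\lambda\in[0,1]$, the *weighted risk* is $J_\lambda=(1-\lambda)R_0+\lambda R_\varepsilon$. We put $\pi_{y,0}=(1-\lambda)\pi_y$ and $\pi_{y,\varepsilon}=\lambda\pi_y$. Sums over $(y,t)$ run over $\{\pm1\}\times\{0,\varepsilon\}$.

**The attack path.** For $0\le t\le\varepsilon$, let
$$z_t=\operatorname*{argmin}_{z\in B_t}\,(\mu-z)^\top\Sigma^{-1}(\mu-z),\qquad w_t=\Sigma^{-1}(\mu-z_t)\neq0.$$
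Among points of $B_t$, the minimizer is characterized by
$$w_t^\top z_t=t\|w_t\|_*. \tag{1}$$
Replacing $x$ by $\Sigma^{-1/2}x$ and the norm by $\|\Sigma^{1/2}\cdot\|$ preserves all risks, the scores $w_t^\top x$ and the distances $\|z_t-z_s\|$. We therefore take $\Sigma=I_p$, except in Proposition 4.2 and its proof. Let $\gamma$ be the standard Gaussian measure, and let $L_\theta(x)=\exp(\theta^\top x-|\theta|^2/2)$ be the density of $\mathcal N(\theta,I_p)$ with respect to $\gamma$. The standard normal density and distribution function are $\phi$ and $\Phi$.

We recall the endpoint argument of [3, 4]. The attack $-yz_t$ shows that $R_t(S)$ is at least the standard risk of $S$ for the means $\pm w_t$. The almost everywhere (a.e.) unique Bayes rule for those means is
$$H_t=\{x:w_t^\top x\ge q/2\},$$
and by (1) the bound is an equality for $H_t$. Hence $H_t$ is the a.e. unique minimizer of $R_t$.

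**Relaxed errors.** Let $\mathcal F=\{f\in L^2(\gamma):0\le f\le1\}$. For nonempty $A\subset\mathbb R^p$, let $M_Af$ be the supremum of $f(\cdot+\theta)$ over a countable dense set of $\theta\in A$. Translation is continuous in $L^1_{\rm loc}$, so $M_Af$ is the smallest function that is a.e. at least $f(\cdot+\theta)$ for each $\theta\in A$. Define
$$\mathcal E_+(f,A)=\int M_A(1-f)\,d\gamma,\qquad \mathcal E_-(f,A)=\int M_{-A}f\,d\gamma .$$
These functionals increase with $A$. They are convex in $f$, and lower semicontinuous by Fatou's lemma. For any classifier $S$,
$$\mathcal E_+(1_S,\mu+B_t)\le\Pr\nolimits_+(S^c+B_t),\qquad \mathcal E_-(1_S,\mu+B_t)\le\Pr\nolimits_-(S+B_t). \tag{2}$$
We say that $f$ is *nondecreasing along* $v$ if $f(\cdot+sv)\ge f$ a.e. for every $s\ge0$. For a given $f$, these directions form a convex cone.

## 4 Pareto-optimal classifiers for $\ell_\infty$, $\ell_1$ and related adversaries

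This section assumes that the attack path moves at most at unit speed:
$$\|z_t-z_s\|\le|t-s|\qquad\text{for all } s,t\in[0,\varepsilon]. \tag{L}$$
Lemma 4.5 shows that the path is then piecewise linear. Let $\zeta$ be its initial velocity, and put $\nu_t=\mu-t\zeta$.

### 4.1 Optimal classifiers with respect to the weighted risk

Define the cone
$$C=\{v: w_t^\top v\ge0\text{ for all }t\in[0,\varepsilon]\}.$$
A function is *monotone* if $f(x+v)\ge f(x)$ for all $x$ and all $v\in C$. A set is monotone if its indicator is. In words, a monotone classifier never switches from $+1$ to $-1$ when all the scores $w_t^\top x$ increase.

The functions in $L^2(\gamma)$ that are nondecreasing along every $v\in C$ form a closed convex cone $\mathcal M$. Each has a monotone version, namely the upper limit of its averages over Euclidean balls of radius $1/k$. We always use this version. The *isotonic regression* of a function is its $L^2(\gamma)$ projection onto $\mathcal M$.

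**Theorem 4.1 (Pareto-optimal two-class classifiers).** *Assume (L). For $\lambda\in[0,1]$, let $h_\lambda$ be the isotonic regression of*
$$g_\lambda=(1-\lambda)(\pi_+L_{\mu}-\pi_-L_{-\mu})+\lambda(\pi_+L_{\nu_\varepsilon}-\pi_-L_{-\nu_\varepsilon}).$$
*Then $S_\lambda=\{h_\lambda>0\}$ is the a.e. unique minimizer of $J_\lambda$ over all classifiers, and*
$$\min J_\lambda=\frac12-\frac12\int|h_\lambda|\,d\gamma .$$
*The frontier is exactly $\{(R_0(S_\lambda),R_\varepsilon(S_\lambda)):0\le\lambda\le1\}$, where*
$$R_t(S_\lambda)=\pi_+-\int_{S_\lambda}(\pi_+L_{\nu_t}-\pi_-L_{-\nu_t})\,d\gamma. \tag{3}$$

**Scope of the theorem.** A symmetric matrix $K$ is diagonally dominant if $K_{jj}\ge\sum_{i\ne j}|K_{ij}|$ for all $j$. The next result is proved in Appendix A.

**Proposition 4.2 (Models satisfying (L)).** *Condition (L) holds for all $\varepsilon<\|\mu\|$ in the following cases:*

- *(a) the $\ell_2$ norm, when $\mu$ is an eigenvector of $\Sigma$;*
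- *(b) the $\ell_\infty$ norm and any $\mu$, when $\Sigma^{-1}$ is diagonally dominant;*
- *(c) the $\ell_1$ norm and any $\mu$, when $\Sigma$ is diagonally dominant;*
- *(d) the spectral or nuclear norm on matrices and any $\mu$, when $\Sigma=\sigma^2I_p$.*

*It also holds for every polyhedral norm, every $\mu$ and every $\Sigma$, when $\varepsilon$ is small enough.*

Case (b) includes all diagonal covariances, the autoregressive covariances $\Sigma_{ij}=\varrho^{|i-j|}$, and positive equicorrelation.

**The $\ell_2$ case.** Here every $w_t$ is a positive multiple of $\mu$, so monotone classifiers threshold $\mu^\top x$. We recover the frontier of [1], and at $\lambda=1$ its optimal robust classifier.

**The $\ell_\infty$ case.** Here $w_t$ is $\mu$ soft-thresholded at level $t$, and $\zeta$ is the vector of signs of $\mu$, with $\zeta_j=0$ when $\mu_j=0$. Thus $\operatorname{sign}g_\lambda$ is the pointwise rule from the introduction. The theorem allows any number of non-robust features, of any strengths.

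### 4.2 Proof of Theorem 4.1

We first construct the symmetrization and describe the attack path. Two applications of the symmetrization then reduce the problem to monotone classifiers, for which the risk is a linear functional.

#### 4.2.1 Isotonic symmetrization

For measurable $f:\mathbb R\to[0,1]$, let $\Pi f$ be its projection onto the nondecreasing functions in $L^2(\phi\,ds)$. We use the standard formula [15, 18]. Let $G(u)=\int_{-\infty}^{\Phi^{-1}(u)}f\phi$, and let $\underline G$ be its greatest convex minorant on $[0,1]$. Then $\Pi f(s)$ is the right derivative of $\underline G$ at $\Phi(s)$. Moreover, $\underline G=G$ at $0$ and $1$, and $\underline G$ is affine on every interval where $\underline G<G$.

For $v\ne0$, let $\Pi_v$ apply $\Pi$ on every line with direction $v$. This is the $L^2(\gamma)$ projection onto the cone of functions nondecreasing along $v$. It maps $\mathcal F$ to itself, preserves $\int f\,d\gamma$, and satisfies $1-\Pi_vf=\Pi_{-v}(1-f)$.

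**Lemma 4.3 (Isotonic regression and translations).** *Let $|v|=1$, $\delta\in\mathbb R^p$ and $f,F\in\mathcal F$. Suppose $F\ge f(\cdot+\delta')$ a.e. for each $\delta'$ on the segment from $\delta$ to $\delta-(v^\top\delta)_+v$. Then $\Pi_vF\ge(\Pi_vf)(\cdot+\delta)$ a.e.*

*Proof.* Translations orthogonal to $v$ commute with $\Pi_v$, so we may take $\delta=dv$. By Fubini's theorem we may work on a single line. If $d\le0$, then $F(s)\ge f(s+d)$ for a.e. $s$. If $d>0$, then for a.e. $s$,
$$F(s)\ge f(s)\quad\text{and}\quad F(s)\ge\operatorname*{ess\,sup}_{(s,s+d)}f. \tag{4}$$

For $c\in[-\infty,\infty)$, say that $f$ *has level $\alpha$ from $c$* if $\int_c^b(f-\alpha)\phi\ge0$ for all $b>c$. We need two facts.

(i) If $\{\Pi f>\alpha\}$ is nonempty with infimum $c$, then $f$ has level $\alpha$ from $c$. Indeed, either $\Phi(c)=0$ or $\underline G$ is not affine near $\Phi(c)$. So $\underline G=G$ there, and $\int_c^b(f-\alpha)\phi\ge\int_c^b(\Pi f-\alpha)\phi\ge0$.

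(ii) If $F$ has level $\alpha$ from $c$, then $\Pi F\ge\alpha$ on $(c,\infty)$. Otherwise $b=\sup\{\Pi F<\alpha\}$ lies in $(c,\infty]$. The primitive of $F$ touches its minorant at $\Phi(b)$. This gives the contradiction $\int_c^b(F-\alpha)\phi\le\int_c^b(\Pi F-\alpha)\phi<0$.

Take $\alpha$ and $c$ as in (i). We claim that $F$ has level $\alpha$ from $c-d$.

If $d\le0$, then
$$\int_{c-d}^{b-d}(F-\alpha)\phi\ge\int_c^b(f(s)-\alpha)\,\phi(s)\,e^{ds-d^2/2}\,ds .$$
The last factor is positive and nonincreasing, so it is a mixture of indicators of left half-lines. The integral is therefore nonnegative by (i).

If $d>0$ and $c=-\infty$, the claim follows from $F\ge f$. If $d>0$ and $c$ is finite, (i) shows that $f$ has essential supremum at least $\alpha$ on every interval $(c,b)$. By (4), $F\ge\alpha$ a.e. on $(c-d,c)$ and $F\ge f$ a.e. on $(c,\infty)$. This proves the claim.

By (ii) and right continuity, $\Pi F(s)\ge\alpha$ whenever $\Pi f(s+d)>\alpha$. Since $\alpha$ was arbitrary, the lemma follows. ∎

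Let $\mathsf P_v$ be the Euclidean projection onto the half-space $\{\theta:v^\top\theta\ge0\}$.

**Lemma 4.4 (Isotonic symmetrization).** *Let $\mathcal V$ be a set of nonzero vectors. Let $(A_t)$ be a family of nonempty convex sets with $\mathsf P_vA_t\subset A_t$ for all $t$ and all $v\in\mathcal V$. For each $f\in\mathcal F$ there is $f^*\in\mathcal F$, nondecreasing along every $v\in\mathcal V$, such that*
$$\mathcal E_\pm(f^*,A_t)\le\mathcal E_\pm(f,A_t)\qquad\text{for all }t. \tag{5}$$

*Proof.* Fix $v\in\mathcal V$, normalized to $|v|=1$, and let $\theta\in A_t$. For $\delta=-\theta$, the segment in Lemma 4.3 joins $-\theta$ to $-\mathsf P_v\theta$, so it lies in $-A_t$. Taking $F=M_{-A_t}f$ gives
$$M_{-A_t}\Pi_vf\le\Pi_vM_{-A_t}f.$$
The same argument with $1-f$, $-v$ and $\delta=\theta$ gives $M_{A_t}(1-\Pi_vf)\le\Pi_{-v}M_{A_t}(1-f)$. Integrating shows that $\Pi_v$ never increases $\mathcal E_\pm(\cdot,A_t)$.

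The functions in $\mathcal F$ satisfying (5) thus form a nonempty closed convex set that is invariant under every $\Pi_v$. Let $f^*$ be its unique element of least $L^2(\gamma)$ norm. Projection onto a cone does not increase the norm, so $\Pi_vf^*=f^*$ for all $v\in\mathcal V$. ∎

#### 4.2.2 Structure of the attack path

Under (L), the path $w_t$ is a soft-thresholding path in a suitable orthogonal frame.

**Lemma 4.5 (Soft-thresholding form).** *Assume (L). There are nonzero orthogonal vectors $a_1,\dots,a_n$ and numbers $0=r_0<r_1<\dots<r_{n-1}\le\varepsilon<r_n$ such that*
$$w_t=\sum_{k=1}^n(r_k-t)_+\,a_k,\qquad 0\le t\le\varepsilon. \tag{6}$$
*Let $m$ be the number of knots $r_k$ in $(0,\varepsilon)$. Then $\zeta_j:=\sum_{k>j}a_k$ lies in $B_1$ for $0\le j\le m$, and $\zeta=\zeta_0$ satisfies*
$$w_t^\top\zeta=\|w_t\|_*,\qquad 0\le t\le\varepsilon. \tag{7}$$

*Proof.* For $s<s'\le t$, write $z_t=z_s+(z_{s'}-z_s)+(z_t-z_{s'})$. The three terms have norms at most $s$, $s'-s$ and $t-s'$. Hence (1) forces $w_t^\top(z_{s'}-z_s)=(s'-s)\|w_t\|_*$. At every point $s\in(0,\varepsilon)$ where the path is differentiable, we obtain
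$$w_t^\top\dot z_s=\|w_t\|_*\qquad\text{for all }t\in[s,\varepsilon]. \tag{8}$$

Let $s_0<\dots<s_N$ be such points. By (8), the increment $\dot z_{s_{i-1}}-\dot z_{s_i}$ is orthogonal to $w_t$ for all $t\ge s_i$. Differentiating in $t$ shows that it is orthogonal to $\dot z_{s_j}$ for all $j\ge i$. The increments are therefore pairwise orthogonal, and at most $p$ of them are nonzero. So $\dot z$ is a step function, and the Lipschitz path $z_t$ is piecewise linear.

Let $r_1<\dots<r_m$ be its knots and $\zeta_0,\dots,\zeta_m\in B_1$ its successive velocities. Equation (7) follows from (8) and continuity. Put $a_k=\zeta_{k-1}-\zeta_k$ for $1\le k\le m$. These vectors are orthogonal to each other, to $\zeta_m$ and to $w_\varepsilon$. Integrating $\dot w=-\dot z$ gives
$$w_t=w_\varepsilon+(\varepsilon-t)\zeta_m+\sum_{k\le m}(r_k-t)_+a_k .$$
By (8), $\zeta_m=\kappa w_\varepsilon+a'$ with $\kappa>0$ and $a'\perp w_\varepsilon$. If $a'\neq0$, set $a_{m+1}=a'$, $r_{m+1}=\varepsilon$ and $n=m+2$. Otherwise set $n=m+1$. In both cases, $a_n=\kappa w_\varepsilon$ and $r_n=\varepsilon+1/\kappa$ give (6). ∎

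In this frame, $\mu=\sum_kr_ka_k$ and $\nu_t=\sum_k(r_k-t)a_k$. We write $V=\operatorname{span}(a_1,\dots,a_n)$.

#### 4.2.3 Optimality of monotone classifiers

**Lemma 4.6 (Monotone functions dominate all classifiers).** *Assume (L). For every classifier $S$ there is a monotone $f\in\mathcal F$ such that, for all $t\in[0,\varepsilon]$,*
$$\int(1-f)L_{\nu_t}\,d\gamma\le\Pr\nolimits_+(S^c+B_t),\qquad\int fL_{-\nu_t}\,d\gamma\le\Pr\nolimits_-(S+B_t).$$

*Proof. Step 1: monotonicity along each $a_k$.* Let
$$D=\operatorname{conv}\{\zeta_0,\dots,\zeta_m\}=\Big\{\sum_k\alpha_ka_k:\ 0\le\alpha_1\le\dots\le\alpha_m\le1,\ \ \alpha_k=1\text{ for }k>m\Big\},$$
and put $A_t=\mu-tD$. Then $\nu_t\in A_t\subset\mu+B_t$. We check that $\mathsf P_vA_t\subset A_t$ for two kinds of directions.

First, let $v\in V^\perp\setminus\{0\}$, or let $v=a_k$ with $k>m$. Then $v^\top\theta\ge0$ on $A_t$, because $r_k\ge\varepsilon\ge t$ for $k>m$. So $\mathsf P_v$ fixes $A_t$.

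Second, for $1\le k\le m$ let
$$v_k=\frac{a_k}{|a_k|^2}-\frac{a_{k-1}}{|a_{k-1}|^2},$$
omitting the second term when $k=1$. Orthogonal projection onto $v_k^\perp$ replaces both $\alpha_{k-1}$ and $\alpha_k$ by a weighted average of the two. For $k=1$ it replaces $\alpha_1$ by $0$. It therefore maps each $\delta\in D$ to some $\delta'\in D$.

Suppose $\theta=\mu-t\delta$ has $v_k^\top\theta<0$. The point $\theta'=\mu-t\delta'\in A_t$ differs from $\theta$ by a multiple of $v_k$, and $v_k^\top\theta'=r_k-r_{k-1}>0$. Hence $\mathsf P_{v_k}\theta$ lies between $\theta$ and $\theta'$, and so belongs to $A_t$.

Apply Lemma 4.4 to $1_S$ with these directions, and call the result $f_1$. Since $a_k/|a_k|^2=v_1+\dots+v_k$ for $k\le m$, the function $f_1$ is nondecreasing along every vector in
$$O=\{u:a_k^\top u\ge0\text{ for all }k\}.$$
For $A_t'=\nu_t+O$, it follows that
$$\mathcal E_\pm(f_1,A'_t)=\mathcal E_\pm(f_1,\{\nu_t\})\le\mathcal E_\pm(1_S,A_t). \tag{9}$$

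*Step 2: monotonicity along $C$.* By (6), the vectors $w_{r_0},\dots,w_{r_{n-1}}$ form a basis of $V$. Let $u_0,\dots,u_{n-1}\in V$ be the dual basis. Every $v\in C$ is the sum of a vector in $V^\perp$ and the nonnegative combination $\sum_j(w_{r_j}^\top v)u_j$.

The function $\eta_j(t)=\sum_k(r_k-t)_+\,a_k^\top u_j$ on $[0,\infty)$ is a piecewise linear hat. It equals $1$ at $r_j$, and it vanishes at the other $r_k$ and beyond $r_n$. Its slope jumps by $a_k^\top u_j$ at $r_k$. Hence $u_0\in O$, while for $j\ge1$,
$$a_j^\top u_j<0,\qquad a_k^\top u_j\ge0\ \ (k\ne j),\qquad \nu_t^\top u_j=\eta_j(0)+t\,\eta_j'(0+)\ge0. \tag{10}$$

Clearly $\mathsf P_vA_t'\subset A_t'$ for nonzero $v\in O$. This covers $u_0$ and $V^\perp$. Now let $j\ge1$, and suppose $\theta=\nu_t+u$ with $u\in O$ and $u_j^\top\theta<0$. Then $\mathsf P_{u_j}\theta=\nu_t+u'$, where $u'=u+su_j$ for some $s>0$, and
$$\sum_k\frac{(a_k^\top u')(a_k^\top u_j)}{|a_k|^2}=u_j^\top u'=-\nu_t^\top u_j\le0 .$$
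For $k\ne j$, both factors in the numerator are nonnegative by (10). The $j$th term is therefore nonpositive, which gives $a_j^\top u'\ge0$. Thus $u'\in O$.

Lemma 4.4, applied to $f_1$ and the sets $A_t'$, now yields a monotone $f$ with
$$\mathcal E_\pm(f,\{\nu_t\})\le\mathcal E_\pm(f,A_t')\le\mathcal E_\pm(f_1,A_t').$$
Together with (9) and (2), this proves the lemma. ∎

#### 4.2.4 Optimal monotone classifiers

By (7), $t\zeta-\delta\in C$ for every $\delta\in B_t$. Since also $t\zeta\in B_t$, every monotone set $U$ satisfies
$$U+B_t=U-t\zeta,\qquad U^c+B_t=U^c+t\zeta.$$
This proves (3) for all monotone sets, and hence $J_\lambda(U)=\pi_+-\int_Ug_\lambda\,d\gamma$.

Write $g=g_\lambda$ and $h=h_\lambda$. Since $h$ is a projection onto a cone, $\int(g-h)f\,d\gamma\le0$ for all $f\in\mathcal M$. For $\chi(s)=\min(s_+,1/k)$, both $h+\chi(h)$ and $h-\chi(h)$ lie in $\mathcal M$, so $\int(g-h)\chi(h)\,d\gamma=0$. Multiplying by $k$ and letting $k\to\infty$ gives $\int_{S_\lambda}(g-h)\,d\gamma=0$. Thus every monotone $f\in\mathcal F$ satisfies
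$$\int fg\,d\gamma\le\int fh\,d\gamma\le\int h_+\,d\gamma=\int_{S_\lambda}g\,d\gamma. \tag{11}$$

Given any classifier $S$, take $f$ from Lemma 4.6. Then
$$J_\lambda(S)\ge\pi_+-\int fg\,d\gamma\ge\pi_+-\int h_+\,d\gamma=J_\lambda(S_\lambda).$$
The cone $\mathcal M$ contains all constants, so $\int h\,d\gamma=\int g\,d\gamma=\pi_+-\pi_-$. This gives the stated minimum.

Uniqueness and the description of the frontier follow from Theorem 5.1, whose proof does not use this section. At $\lambda=0$, the monotone sets $S_0$ and $H_0$ agree a.e., so they have the same risks by (3). ∎

### 4.3 Consequences and extensions of Theorem 4.1

**Elementary formulas.** Let $0<\lambda<1$ and $I=\{k:r_k>\varepsilon/2\}$, and put
$$\bar\mu=\sum_{k\in I}r_ka_k,\qquad\bar\nu=\sum_{k\in I}(r_k-\varepsilon)a_k,\qquad\rho=\frac{\lambda}{1-\lambda}\,e^{(|\bar\mu|^2-|\bar\nu|^2)/2}.$$
Appendix B proves the following.

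**Corollary 4.7 (Explicit Pareto-optimal classifiers).** *Assume (L).*

*(a) If $m=0$, then for every $\lambda\in(0,1)$ the optimal classifier is*
$$\operatorname{sign}\big\{\sinh(\bar\mu^\top x-q/2)+\rho\sinh(\bar\nu^\top x-q/2)\big\}. \tag{12}$$

*(b) For any $m$, the classifier (12) is optimal whenever $\rho\ge1$ and $\rho(\varepsilon-r_k)\le r_k$ for all $k\in I$. These conditions hold on an interval of $\lambda$ of positive length.*

*(c) If $m=1$, write $x=x'+s\,a_1/|a_1|$ with $x'\perp a_1$, and let $\nu_t'=\sum_{k\ge2}(r_k-t)a_k$. Then $S_\lambda=\{s>\tau(x')\}$ a.e., where $\tau(x')\in[-\infty,\infty]$ is the maximizer, unique for a.e. $x'$, of*
$$\tau\mapsto\sum_{y,t}y\,\pi_{y,t}\,L_{y\nu'_t}(x')\,\Phi\big(y(r_1-t)|a_1|-\tau\big). \tag{13}$$

For $\ell_\infty$ attacks with diagonal covariance, $m$ counts the distinct values of $|\mu_j|$ in $(0,\varepsilon)$. Part (c) therefore solves the Gaussian analogue of the model of [5], with arbitrary robust features and any number of equally weak ones.

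**Several radii at once.** Lemma 4.6 holds for all radii simultaneously. For a probability measure $Q$ on $[0,\varepsilon]$, the argument of Section 4.2.4 therefore also minimizes $\int R_t\,dQ(t)$. One replaces $g_\lambda$ by $\int(\pi_+L_{\nu_t}-\pi_-L_{-\nu_t})\,dQ(t)$. This extends [1, Appendix A.2].

**The optimal robust risks determine the frontier.** For fixed $\pi_\pm$ and $\varepsilon$, the frontier in Theorem 4.1 depends only on the numbers $r_k$ and $|a_k|$. These can be read off from
$$|w_t|^2=\sum_k(r_k-t)_+^2|a_k|^2,\qquad 0\le t\le\varepsilon,$$
using the jumps of its second derivative and its last quadratic piece. Also, $\min R_t$ is a strictly decreasing function of $|w_t|$. So two models satisfying (L) with the same curve $t\mapsto\min R_t$ have the same frontier, even if their norms and dimensions differ.

## 5 Pareto-optimal classifiers for arbitrary norms

We now drop condition (L).

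### 5.1 Uniqueness and the optimality of linear classifiers

**Theorem 5.1 (The frontier for any norm and covariance).** *For each $\lambda\in[0,1]$, the risk $J_\lambda$ has an a.e. unique minimizer $S_\lambda$. Choose $S_0=H_0$. Then $\lambda\mapsto1_{S_\lambda}$ is continuous in $L^2(\gamma)$, each $S_\lambda$ is Pareto-optimal, and every classifier has both risks at least as large as those of some $S_\lambda$.*

In particular, the risk pairs of the $S_\lambda$ form the frontier, and every Pareto-optimal classifier agrees a.e. with some $S_\lambda$.

**Theorem 5.2 (Linear Pareto-optimal classifiers).** *For any norm and covariance:*

*(a) The weight vector of a Pareto-optimal half-space is a positive multiple of $w_0$, $w_{\varepsilon/2}$ or $w_\varepsilon$. For balanced classes, half-spaces attain at most three points of the frontier.*

*(b) Half-spaces attain the whole frontier if and only if $w_\varepsilon$ is a positive multiple of $w_0$.*

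For example, under $\ell_\infty$ attacks with spherical covariance, linear classifiers attain the whole frontier exactly when all nonzero coordinates of $\mu$ have the same magnitude.

In the proofs we write $S^{+,t}=(S^c+B_t)^c$ and $S^{-,t}=S+B_t$, so that
$$J_\lambda(S)=\pi_+-\sum_{y,t}y\,\pi_{y,t}\Pr\nolimits_y(S^{y,t}). \tag{14}$$

### 5.2 Proof of Theorem 5.1

#### 5.2.1 Uniqueness

Section 3 covers $\lambda\in\{0,1\}$, so let $0<\lambda<1$. Adding $B_t$ commutes with unions, and it maps an intersection into the intersection of the enlarged sets. Hence
$$J_\lambda(S\cup S')+J_\lambda(S\cap S')\le J_\lambda(S)+J_\lambda(S').$$
It is therefore enough to consider nested minimizers $S\subset S'$. Put $E_{y,t}=(S')^{y,t}\setminus S^{y,t}$, and choose $w$ with $\|w\|_*=1$ and $w^\top\mu=\|\mu\|$.

The derivative of $J_\lambda(S+sw)$ vanishes at $s=0$, and the same holds for $S'$. Differentiating the Gaussian densities in (14) and subtracting gives
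$$\sum_{y,t}y\,\pi_{y,t}\int_{E_{y,t}}(w^\top x-y\|\mu\|)\,d\Pr\nolimits_y=0. \tag{15}$$

Next let $H=\{w^\top x\ge b\}$, so that $H^{y,t}=\{w^\top x-yt\ge b\}$. The competitor $T=S\cup(S'\cap H)$ satisfies
$$T^{+,t}\supset S^{+,t}\cup(E_{+,t}\cap H^{+,t}),\qquad T^{-,t}\subset S^{-,t}\cup(E_{-,t}\cap H^{-,t}).$$
Since $J_\lambda(T)\ge J_\lambda(S)$, we obtain for every $b$
$$\sum_{y,t}y\,\pi_{y,t}\Pr\nolimits_y\big(E_{y,t}\cap\{w^\top x-yt\ge b\}\big)\le0 .$$
The left side is the upper tail of a signed measure on $\mathbb R$ with finite first moment. Its total mass is $J_\lambda(S)-J_\lambda(S')=0$. Integrating over $b$ therefore gives
$$\sum_{y,t}y\,\pi_{y,t}\int_{E_{y,t}}(w^\top x-yt)\,d\Pr\nolimits_y\le0 .$$
Subtracting (15) leaves $\sum_{y,t}\pi_{y,t}(\|\mu\|-t)\Pr_y(E_{y,t})\le0$. All the coefficients are positive, so $S'\setminus S=E_{+,0}$ is null.

#### 5.2.2 Existence and the frontier

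Put $\tilde R_t(f)=\sum_y\pi_y\,\mathcal E_y(f,\mu+B_t)$ and $\tilde J_\lambda=(1-\lambda)\tilde R_0+\lambda\tilde R_\varepsilon$. By (2), $\tilde R_t(1_S)\le R_t(S)$. Appendix C shows that equality holds after changing $S$ on a null set.

The convex lower semicontinuous functional $\tilde J_\lambda$ has a minimizer $f$ on the weakly compact set $\mathcal F$. The layer-cake formula gives
$$\tilde J_\lambda(f)=\int_0^1\tilde J_\lambda(1_{\{f>\alpha\}})\,d\alpha,$$
so almost every level set of $f$ also minimizes $\tilde J_\lambda$. Hence $J_\lambda$ has a minimizer, and $\min J_\lambda=\min\tilde J_\lambda$. By Section 5.2.1, almost all these level sets agree a.e. with $S_\lambda$. Thus $1_{S_\lambda}$ is the only minimizer of $\tilde J_\lambda$.

If $\lambda_k\to\lambda$, then $1_{S_{\lambda_k}}$ is a minimizing sequence for $\tilde J_\lambda$, so it converges weakly to $1_{S_\lambda}$. Weak convergence of indicators to an indicator is strong. This proves continuity.

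We have $R_\varepsilon(S_\lambda)=\tilde R_\varepsilon(1_{S_\lambda})$. For $\lambda>0$ this follows from the equality of the two minima, and for the half-space $S_0$ it is immediate. Consequently,
$$S=S_\lambda\text{ a.e.}\quad\Longrightarrow\quad R_0(S)=R_0(S_\lambda)\ \text{ and }\ R_\varepsilon(S)\ge R_\varepsilon(S_\lambda). \tag{16}$$
A classifier with both risks at most those of $S_\lambda$ minimizes $J_\lambda$. By uniqueness and (16), it has the same risks. So $S_\lambda$ is Pareto-optimal.

Finally, let $S$ be any classifier. If $R_0(S)\ge R_0(S_1)$, then $S_1$ is at least as good in both risks. Otherwise, continuity gives a $\lambda$ with $R_0(S_\lambda)=R_0(S)$. Then $R_\varepsilon(S)\ge R_\varepsilon(S_\lambda)$, by minimality if $\lambda>0$ and by (16) if $\lambda=0$. ∎

### 5.3 Proof of Theorem 5.2

(a) A Pareto-optimal half-space $H=\{u^\top x\ge c\}$, with $|u|=1$, minimizes some $J_\lambda$. The weights $\lambda=0$ and $\lambda=1$ give the directions $w_0$ and $w_\varepsilon$. So let $0<\lambda<1$, and put
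$$d_t=u^\top\mu-t\|u\|_*,\qquad\omega_{y,t}=\pi_{y,t}\,\phi(yc-d_t),\qquad\beta=\frac{\omega_{+,\varepsilon}+\omega_{-,\varepsilon}}{\sum_{y,t}\omega_{y,t}}\in(0,1).$$
We have $J_\lambda(H)=\sum\pi_{y,t}\Phi(yc-d_t)$. The first- and second-order conditions in $c$ give $\sum y\,\omega_{y,t}=0$ and then $\sum\omega_{y,t}d_t\ge0$. That is,
$$u^\top\mu\ge\beta\varepsilon\|u\|_*. \tag{17}$$

We now bend the boundary. Let $Z=\{\delta\in B_\varepsilon:u^\top\delta=\varepsilon\|u\|_*\}$. Fix a unit vector $v\perp u$, and put $\ell_0=0$ and $\ell_\varepsilon=\min_{\delta\in Z}v^\top\delta$. For a nondecreasing Lipschitz function $\psi$, let $T_s=\{u^\top x\ge c+s\psi(v^\top x)\}$. Then
$$T_s^{y,t}=\Big\{u^\top x\ge c+y\max_{\delta\in B_t}\big[u^\top\delta+ys\,\psi(v^\top x-yv^\top\delta)\big]\Big\}.$$
At $s=0$, the right derivative of the maximum is the largest derivative among its maximizers. The threshold therefore has right derivative $\psi(v^\top x-y\ell_t)$.

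The variables $u^\top x$ and $v^\top x$ are independent in each class. Dominated convergence in (14) and the minimality of $H$ thus give, for $\xi\sim\mathcal N(0,1)$,
$$\sum_{y,t}y\,\omega_{y,t}\,\mathbb E\,\psi\big(\xi+y(v^\top\mu-\ell_t)\big)\ge0 .$$
Taking $\psi(r)=r$ yields $v^\top\mu\ge\beta\ell_\varepsilon$. Next take $\psi(r)=(r-b)_+$ and let $b\to\infty$. The terms with the largest mean dominate, so
$$\max(v^\top\mu,\ v^\top\mu-\ell_\varepsilon)\ge\max(-v^\top\mu,\ \ell_\varepsilon-v^\top\mu).$$
This says that $v^\top\mu\ge\ell_\varepsilon/2$.

Both inequalities hold for every unit $v\perp u$. By the separation theorem in $u^\perp$, there are $\delta,\delta'\in Z$ and real numbers $\kappa,\kappa'$ with
$$\mu=\tfrac12\delta+\kappa u=\beta\delta'+\kappa'u .$$
By (17), $\kappa'\ge0$. If $\kappa\le0$, a convex combination of the two expressions has no $u$ term, which would give $\|\mu\|\le\varepsilon$. Hence $\kappa>0$, and (1) identifies $z_{\varepsilon/2}=\delta/2$ and $w_{\varepsilon/2}=\kappa u$.

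For balanced classes, the map $S\mapsto-S^c$ preserves every $J_\lambda$. Uniqueness then forces $c=0$, which leaves at most three half-spaces.

(b) Suppose half-spaces attain the whole frontier. Then each $S_\lambda$ is a.e. a half-space. Its normal is the direction of $\int_{S_\lambda}x\,d\gamma$, which is continuous in $\lambda$. By (a) the normal takes at most three values, so it is constant.

Conversely, suppose $w_\varepsilon$ is a positive multiple of $w_0$. Then (1) gives $z_t=(t/\varepsilon)z_\varepsilon$. So (L) holds and $C$ is a half-space. By Theorem 4.1, each $S_\lambda$ is a half-space or a constant classifier. Constants are not Pareto-optimal, because $R_0(H_\varepsilon)\le R_\varepsilon(H_\varepsilon)<\min(\pi_+,\pi_-)$. ∎

## 6 Conclusion

We extended the exact two-class tradeoff of [1] from $\ell_2$ attacks to all models satisfying (L), including $\ell_\infty$ attacks with arbitrary non-robust features. The optimal classifiers are monotone functions of the optimal linear scores at radii up to $\varepsilon$, and in general they are nonlinear.

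Two limitations remain. With two or more knots, and outside the range of Corollary 4.7(b), our answer is a convex projection rather than an elementary formula. When (L) fails, as it does for $\ell_2$ attacks with a generic covariance, Section 5 still applies but gives no formula for the frontier.

## References

1. E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
2. A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
3. C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020.
4. A. Mousavi Hosseini, A. M. Abouei, M. H. Rohban. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247.
5. D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.
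6. H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, M. I. Jordan. Theoretically principled trade-off between robustness and accuracy. ICML, 2019.
7. A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. arXiv:2002.10477.
8. A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.
9. M. Mehrabi, A. Javanmard, R. A. Rossi, A. Rao, T. Mai. Fundamental tradeoffs in distributionally adversarial training. arXiv:2101.06309.
10. L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613.
11. N. García Trillos, R. Murray. Adversarial classification: necessary conditions and geometric flows. *J. Mach. Learn. Res.* 23, 2022.
12. N. S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.
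13. R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
14. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
15. T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference.* Wiley, 1988.
16. M. Burger, G. Gilboa, M. Moeller, L. Eckardt, D. Cremers. Spectral decompositions using one-homogeneous functionals. arXiv:1601.02912.
17. L. Bungert, M. Burger, A. Chambolle, M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. arXiv:1901.06979.
18. L. Natile, G. Savaré. A Wasserstein approach to the one-dimensional sticky particle system. *SIAM J. Math. Anal.* 41, 2009.

# Appendices

## A Proof of Proposition 4.2

(a) The point $z_t=t\mu/|\mu|$ satisfies (1).

(b) Let $K=\Sigma^{-1}$. Suppose first that $\sum_{i\neq j}|K_{ij}|\le\kappa K_{jj}$ for all $j$, with $\kappa<1$. Optimality in the $j$th coordinate gives
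$$z_{t,j}=\operatorname{median}\Big(-t,\ \ \mu_j-\sum_{i\ne j}\frac{K_{ij}}{K_{jj}}(z_{t,i}-\mu_i),\ \ t\Big).$$
The median is 1-Lipschitz for the maximum norm. Hence
$$\|z_t-z_s\|_\infty\le\max\big(|t-s|,\ \kappa\|z_t-z_s\|_\infty\big),$$
which gives (L). This argument is valid for all $s,t\ge0$. In general, apply it to $K+\eta I_p$ and let $\eta\downarrow0$. The minimizers converge, by compactness and uniqueness.

(c) Put $\tau_t=\|w_t\|_\infty$. By (1), we have $\|z_t\|_1=t$, and $w_{t,j}=\tau_t\operatorname{sign}(z_{t,j})$ whenever $z_{t,j}\ne0$. Since $z_t=\mu-\Sigma w_t$, it follows that $w_t$ minimizes $(\Sigma^{-1}\mu-w)^\top\Sigma(\Sigma^{-1}\mu-w)$ over $\|w\|_\infty\le\tau_t$. Part (b) with $K=\Sigma$ gives $\|w_s-w_t\|_\infty\le|\tau_s-\tau_t|$.

Label the two radii so that $\tau_s\ge\tau_t$. If $z_{s,j}>0$, then
$$w_{s,j}-w_{t,j}\ge\tau_s-\tau_t\ge\|w_s-w_t\|_\infty.$$
Diagonal dominance gives $z_{t,j}-z_{s,j}=(\Sigma(w_s-w_t))_j\ge0$. The case $z_{s,j}<0$ is symmetric. Hence $\|z_t-z_s\|_1=\|z_t\|_1-\|z_s\|_1=t-s$.

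(d) Keep the singular vectors of $\mu$, and project its singular values onto the $\ell_\infty$ or $\ell_1$ ball of radius $t$. The resulting matrix satisfies (1). So (L) follows from (b) and (c).

For a polyhedral norm, we may take $\Sigma=I_p$. Let $\zeta$ be the point of least Euclidean norm on the face of $B_1$ where $\mu^\top\delta$ is maximal. For a vertex $\delta$ of that face,
$$(\mu-t\zeta)^\top(\zeta-\delta)=t\,\zeta^\top(\delta-\zeta)\ge0.$$
For each of the finitely many other vertices, the left side is positive for small $t$. By (1), $z_t=t\zeta$ for small $t$. ∎

## B Proof of Corollary 4.7

We use the identity $\pi_+L_\theta-\pi_-L_{-\theta}=2\sqrt{\pi_+\pi_-}\,e^{-|\theta|^2/2}\sinh(\theta^\top x-q/2)$.

(a) If $m=0$, then $\bar\mu=w_0$ and $\bar\nu=\nu_\varepsilon=w_\varepsilon$. So $g_\lambda$ is monotone, and $h_\lambda=g_\lambda$.

(b) Let $W=\operatorname{span}\{a_k:k\notin I\}$, and let $\xi$ be a standard Gaussian vector in $W$. Put $\mu^\circ=\mu-\bar\mu$ and $\nu^\circ=\nu_\varepsilon-\bar\nu$. Every $a_k$ lies in $C$, so both $\mu^\circ$ and $-\mu^\circ-\nu^\circ=\sum_{k\notin I}(\varepsilon-2r_k)a_k$ lie in $C$.

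For a monotone set $U$ and $x\in W^\perp$, let $f_\pm(x)=\Pr(x\pm\mu^\circ+\xi\in U)$. Then
$$f_-\le f_+,\qquad\Pr(x+\nu^\circ+\xi\in U)\le f_-(x),\qquad\Pr(x-\nu^\circ+\xi\in U)\ge f_+(x).$$
Extend $f_\pm$ to be constant along $W$. Integrating over $W$ first gives $\int_Ug_\lambda\,d\gamma\le\int(f_+G_++f_-G_-)\,d\gamma$, where
$$G_+=(1-\lambda)\pi_+L_{\bar\mu}-\lambda\pi_-L_{-\bar\nu},\qquad G_-=\lambda\pi_+L_{\bar\nu}-(1-\lambda)\pi_-L_{-\bar\mu}.$$

Put $X=\bar\mu^\top x-q/2$ and $Y=\bar\nu^\top x-q/2$. Up to a common positive constant, $G_+=e^X-\rho e^{-Y}$ and $G_-=\rho e^Y-e^{-X}$. Since $\rho\ge1$, the inequality $G_+>0$ implies $G_->0$. Using $0\le f_-\le f_+\le1$, we obtain
$$f_+G_++f_-G_-\le\max(0,\ G_+,\ G_++G_-)=\max(0,\ G_++G_-).$$
The resulting bound on $\int_Ug_\lambda\,d\gamma$ is attained by $U^*=\{G_++G_->0\}$, which is the classifier (12).

It remains to show that $U^*$ is monotone. We have $U^*=\{X+\chi(Y)>0\}$, where $\chi(Y)=\operatorname{arsinh}(\rho\sinh Y)$ satisfies $1\le\chi'\le\rho$. The gradient of $X+\chi(Y)$ is
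$$(1+\chi')\sum_{k\in I}(r_k-t)a_k,\qquad\text{where}\quad t=\frac{\varepsilon\chi'}{1+\chi'}\in\Big[\frac\varepsilon2,\ \frac{\varepsilon\rho}{1+\rho}\Big].$$
By hypothesis, $r_k\ge t$ for $k\in I$, while $r_k\le t$ for $k\notin I$. So the gradient equals $(1+\chi')w_t$, and $U^*$ is monotone.

(c) The expression (13) equals $\int_\tau^\infty g_\lambda(x'+sa_1/|a_1|)\,\phi(s)\,ds$. The function $g_\lambda$ is strictly increasing along $a_n$. Hence, for $b>0$, every maximizer at $x'+ba_n$ is at most every maximizer at $x'$. On each line parallel to $a_n$, the maximizer is therefore unique outside a countable set.

Take the largest maximizer, which is a Borel function of $x'$. Then $T=\{s>\tau(x')\}$ is the a.e. unique maximizer of $\int_Tg_\lambda\,d\gamma$ among sets nondecreasing along $a_1$.

When $m=1$, the sets in Step 1 of Lemma 4.6 are $A_t=\nu_t+[0,t]\,a_1$. Thus $\mathcal E_\pm(1_T,A_t)=\mathcal E_\pm(1_T,\{\nu_t\})$. By (9) and Step 2 of that proof, some monotone $f\in\mathcal F$ satisfies $\int fg_\lambda\,d\gamma\ge\int_Tg_\lambda\,d\gamma$. By (11), $\int_{S_\lambda}g_\lambda\,d\gamma\ge\int_Tg_\lambda\,d\gamma$. Since $S_\lambda$ is nondecreasing along $a_1$, it equals $T$ a.e. ∎

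## C Choice of representatives

Following the idea of [10], we show that every Borel set $S$ agrees a.e. with a Borel set $S'$ such that $R_t(S')=\tilde R_t(1_S)$ for all $t$.

Let $W_1$ be the largest open set with $W_1\setminus S$ null, and $W_0$ the largest open set with $W_0\cap S$ null. These sets are disjoint, and $S'=(S\cup W_1)\setminus W_0$ agrees a.e. with $S$. Every neighborhood of a point of $S'$ meets $S$ in positive measure. The same holds for the complements.

The case $t=0$ is clear, so fix $t>0$ and measure distances in the adversary's norm. If $\operatorname{dist}(x,S')<t$, then $x+B_t$ meets $S$ in positive measure. By Fubini's theorem, $M_{B_t}1_S(x)=1$ for a.e. such $x$.

The set $\{\operatorname{dist}(\cdot,S')=t\}$ is null. Indeed, each of its points lies on the boundary of an open ball of radius $t$ that misses the set, so the set has no point of density one. Hence $1_{S'+B_t}\le M_{B_t}1_S$ a.e. The same argument applies to the complement, which gives $R_t(S')\le\tilde R_t(1_S)$. The reverse inequality is (2). ∎
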